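# Assessing replicability under several Type-I error constraints: a complete class for two studies and nested meta-analysis for many

Claude

*Autonomous unpublished manuscript*

**Abstract**: A criterion for replication success has to bound several Type-I error rates at once, one for each set of studies that may have no effect. We determine criteria that make the best use of such bounds, for independent normal estimates with known variances and fixed sample sizes. For two studies, with an overall level not exceeding the product of the two single-study bounds, we obtain the minimal complete class under conditional Type-I error control. Its members, which include the two-trials rule, remain admissible if competitors only have to control the overall and partial rates. The sceptical $p$-value is not a member. For every variance ratio, an explicit rule with the same overall rate and partial bound has larger power at every pair of positive effects. For any number of studies, we require a fixed-effect meta-analysis of each subset to pass its own threshold. This rule is uniformly most powerful against a common effect under conditional error control, provided that the thresholds are supermodular and satisfy an explicit spacing condition. For three studies and monotone competitors, supermodularity is enough. Conversely, every admissible monotone criterion with a symmetric convex success region and a non-trivial partial bound is an unweighted rule of this kind.

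## 1 Introduction

The two-trials rule declares a replication successful if two studies are both significant at one-sided level $\alpha$. Its overall Type-I error (T1E) rate, which applies when neither study has an effect, is $\alpha^2$. Its partial T1E rate, which applies when one of them has no effect, is at most $\alpha$. Micheloud, Balabdaoui and Held (2023) recalibrate the sceptical $p$-value of Held (2020a) to have the same overall rate, and accept a larger partial bound in return for more project power. The same exchange motivates the harmonic mean $\chi^2$-test (Held, 2020b) and the use of Pearson's and Edgington's methods for two or more studies (Held, 2024; Held, Pawel and Micheloud, 2024). These papers compare particular proposals. They leave open which criteria are best once the error bounds have been fixed.

Existing optimality theory treats one null hypothesis at a time. If only the overall rate is bounded, the admissible tests have convex acceptance regions (Birnbaum, 1954, 1955; Stein, 1956; Eaton, 1970). Such tests cannot require every study to be convincing. If only the partial rate is bounded, the two-trials rule is dominated by non-monotone tests, which also claim success when both $p$-values are large (Lehmann, 1952; Berger, 1989). Perlman and Wu (1999) therefore question this notion of admissibility. Wang and Owen (2019) extend the anomaly to partial conjunction hypotheses and obtain a complete class, for a single error level, among monotone tests.

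In this paper all error bounds are imposed together. For two studies we describe every admissible criterion under conditional error control, at all levels that a monotone criterion can attain. The anomaly disappears, since no test of any form improves on the two-trials rule while respecting both of its error rates. The sceptical $p$-value, on the other hand, is uniformly dominated. The dominating rule is a pooled test with a cap on the larger $p$-value. It was proposed by Maca et al. (2002), and Rosenkranz (2002) proposed an analogue based on Fisher's method. What is new here is the optimality of these rules.

Held (2020b) remarks that it is unclear how to extend these two proposals to more studies, and Micheloud et al. (2023) leave multiple replications for future work. With $n$ studies there are $2^n-1$ null hypotheses. We prove a Neyman–Pearson lemma that handles all of them simultaneously. It gives an explicit uniformly most powerful criterion against a common effect, for a set of error levels with non-empty interior. A converse shows that the harmonic mean, Pearson and Edgington criteria (the last with critical value at most $1/2$) are inadmissible for every $n\ge2$.

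Section 2 sets out the framework. Two studies are treated in Section 3 and several studies in Section 4. Section 5 gives a numerical illustration and Section 6 a discussion. All proofs are in the Supporting Material (SM).

## 2 A statistical framework for comparing criteria

Let $N=\{1,\dots,n\}$ index the studies, $n\ge 2$. The estimates $\hat\theta_i\sim \mathrm N(\theta_i,\sigma_i^2)$ are independent, with $\sigma_i$ fixed and known. Thus $z_i=\hat\theta_i/\sigma_i\sim\mathrm N(\mu_i,1)$ with $\mu_i=\theta_i/\sigma_i$, and $p_i=1-\Phi(z_i)$. For $S\subseteq N$ we write $z_S$ for the subvector and $z(S)=\sum_{i\in S}z_i$. Inequalities between vectors hold in every coordinate.

A *criterion* is a Borel function $\varphi:\mathbb R^n\to[0,1]$, the probability of claiming success. We identify criteria that agree almost everywhere, and we identify a success region $R$ with its indicator $1_R$. A *monotone* criterion is a region $R$ such that $z\in R$ and $z'\ge z$ imply $z'\in R$.

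### 2.1 Null hypotheses and Type-I error rates

Let $S\neq\emptyset$ be the set of studies without an effect, and let $T=N\setminus S$. The *partial* and the *conditional* T1E bound for $S$ are, respectively,
$$
\sup\{\mathrm E_\mu\varphi:\ \mu\ge0,\ \mu_S=0\}
\qquad\text{and}\qquad
\operatorname*{ess\,sup}_{z_T}\ \mathrm E_0(\varphi\mid z_T).
$$
For $S=N$ both equal the overall T1E rate. The conditional bound remains valid if the results $z_T$ are arbitrarily biased, as long as they are independent of $z_S$.

Given levels $\gamma=(\gamma_S)$, let $\mathcal P(\gamma)$ be the class of criteria whose partial bounds are at most $\gamma_S$ for every $S$. Let $\mathcal C(\gamma)$ be the corresponding class for the conditional bounds. Clearly $\mathcal C(\gamma)\subseteq\mathcal P(\gamma)$.

As $z_T\to\infty$, the sections of a monotone region $R$ increase to its projection $R_S$ on the coordinates in $S$. Both bounds then equal $\Pr_0(R_S)$. Hence $\mathcal C(\gamma)$ contains every monotone member of $\mathcal P(\gamma)$.

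One criterion *dominates* another if its power is at least as large at every $\mu>0$, and larger at some $\mu>0$. A criterion is *admissible* in a class if no member dominates it. When no class is named, we mean $\mathcal C(\gamma)$ with $\gamma$ the criterion's own conditional bounds.

### 2.2 Symmetric convex criteria

For two studies with variance ratio $c>0$, the sceptical $p$-value has success region
$$
\{z_1>a,\ z_2>a,\ (z_1^2/a^2-1)(z_2^2/a^2-1)\ge c\}. \tag{1}
$$
The nominal, golden and controlled versions differ only in the choice of $a>0$. The partial bound is $1-\Phi(a)$.

The other methods mentioned above have success regions
$$
\Big\{\sum_{i=1}^n\eta(z_i)\le b\Big\}. \tag{2}
$$
For Pearson's method $\eta=-\log\Phi$. For the harmonic mean test $\eta(z)=z^{-2}$, restricted to $z>0$. For Edgington's method $\eta=1-\Phi$, and we assume $b\le1/2$, which forces $z>0$. In each case $\eta$ is decreasing and strictly convex on the relevant range. Region (1) also has this form, with $\eta(z)=-\log(z^2/a^2-1)$ on $z>a$.

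We call a region *symmetric convex* if it is non-empty, closed, convex, monotone, invariant under permutations of the coordinates, and bounded below. The last requirement means that the partial bound for a single study is less than one. All the regions above are symmetric convex. By strict convexity of $\eta$, none of them is a polyhedron.

## 3 Two studies

### 3.1 The minimal complete class

Let $\gamma_1,\gamma_2\in(0,1)$ be the levels for the single studies and let $\gamma_N=\alpha^2$. We assume
$$
0<\alpha^2\le\gamma_1\gamma_2 .
$$
No monotone criterion with these partial bounds has a larger overall rate than $\gamma_1\gamma_2$. Put $a_i=\Phi^{-1}(1-\gamma_i)$ and $Q=\{z_1>a_1,\ z_2>a_2\}$. A set is *decreasing* if its complement is monotone. Define
$$
\mathcal A=\{Q\setminus C:\ C\text{ closed, convex and decreasing},\ (a_1,a_2)\in C,\ \Pr\nolimits_0(Q\setminus C)=\alpha^2\}.
$$
These regions are monotone and belong to $\mathcal C(\gamma)$.

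**Theorem 1.**

(a) *For every $\varphi\in\mathcal C(\gamma)$ there is an $R\in\mathcal A$ with $\Pr_\mu(R)\ge \mathrm E_\mu\varphi$ for all $\mu\ge0$.*

(b) *If $R\in\mathcal A$, $\varphi\in\mathcal P(\gamma)$ and $\mathrm E_\mu\varphi\ge\Pr_\mu(R)$ for all $\mu>0$, then $\varphi=1_R$.*

(c) *For $w>0$, the member of $\mathcal A$ of the form $Q\cap\{w_1z_1+w_2z_2>b\}$ is the unique most powerful criterion in $\mathcal C(\gamma)$ against $\mu=\theta w$, for every $\theta>0$.*

*In particular, $\mathcal A$ is the minimal complete class of $\mathcal C(\gamma)$, and its members are admissible in $\mathcal P(\gamma)$.*

The proof is in SM B. With $w=(1,\sqrt c)$, part (c) gives the largest project power attainable in $\mathcal C(\gamma)$ at every common effect size. The rules of Maca et al. (2002) and Rosenkranz (2002) belong to $\mathcal A$ when calibrated exactly, because the Stouffer and Fisher statistics are convex and increasing in $z$.

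For monotone competitors, part (c) is the Neyman–Pearson lemma applied inside $Q$. Heller, Krieger and Rosset (2023) prove a related result for two hypotheses under familywise error control.

### 3.2 The two-trials rule

If $\gamma_1=\gamma_2=\alpha$, the two-trials rule is the only member of $\mathcal A$. By (a) it is then most powerful in $\mathcal C(\gamma)$ at every $\mu>0$. By (b) it is admissible among all tests with overall rate at most $\alpha^2$ and partial rate at most $\alpha$.

Micheloud et al. (2023) reason that a criterion with partial bound $\alpha$ has its success region inside that of the two-trials rule. This is true for monotone criteria, but not in general. Theorem 1 supplies the corresponding conclusion without monotonicity. Admissibility of the two-trials rule was known in a weaker sense, where a competitor may not have a larger error at any null parameter (see Perlman and Wu, 1999). Part (b) shows that the single null parameter $\mu=0$ suffices, together with the usual level constraint.

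### 3.3 The sceptical $p$-value

For symmetric convex criteria the dominating rule is explicit.

**Theorem 2.** *Let $R\subset\mathbb R^2$ be symmetric convex and let $a=\inf_{z\in R}z_1$. Choose $b\ge2a$ such that*
$$
R^*=\{\min(z_1,z_2)\ge a,\ z_1+z_2\ge b\} \tag{3}
$$
*has the same overall T1E rate as $R$. Then $R^*$ has the same partial and conditional bounds as $R$. Unless $R=R^*$,*
$$
\Pr\nolimits_\mu(R^*)>\Pr\nolimits_\mu(R)\qquad\text{for all }\mu\ge0,\ \mu\ne0 .
$$

The proof is in SM C. Every version of the sceptical $p$-value is therefore inadmissible, at every level and for every $c>0$. The improvement does not require equal effects or equal sample sizes. In particular, it persists when the true effect shrinks at replication.

## 4 Several studies

### 4.1 Nested meta-analysis

Fix weights $w>0$ and put $x_i=w_iz_i$. For real thresholds $k(S)$ with $k(\emptyset)=0$, the *nested rule* is
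$$
M(k)=\{x(S)\ge k(S)\text{ for all }S\subseteq N\}. \tag{4}
$$
If $w_i=1/\sigma_i$, each inequality is a fixed-effect meta-analysis of the studies in $S$, and $\mu=\theta w$ represents a common effect $\theta$. The T1E bounds of the rule are
$$
\gamma_S=\Pr\nolimits_0\{x(A)\ge k(A)\text{ for all }A\subseteq S\}. \tag{5}
$$

Write $\partial_jk(S)=k(S\cup j)-k(S)$ for $j\notin S$. The thresholds are *supermodular* if $\partial_jk(S)$ is non-decreasing in $S$. Equivalently, $k(A)+k(B)\le k(A\cup B)+k(A\cap B)$ for all $A$ and $B$. For $|S|\le n-2$ define
$$
\delta(S)=\min_{i,j}\{\partial_jk(S\cup i)-\partial_jk(S)\},\qquad
\rho(S)=\max_{i,j}\{\partial_jk(N\setminus j)-\partial_jk(S\cup i)\},
$$
where $i\ne j$ range over $N\setminus S$. Both quantities are non-negative for supermodular $k$.

### 4.2 Project power

**Theorem 3.** *Let $k$ be supermodular, let $\gamma$ be given by (5), and let $\theta>0$. Then $M(k)$ is the unique most powerful criterion in $\mathcal C(\gamma)$ against $\mu=\theta w$ if one of the following conditions holds:*

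(a) *$\theta\,\delta(S)\ge\log(n-|S|)$ whenever $|S|\le n-3$;*

(b) *$\delta(S)\ge(n-|S|-2)\,\rho(S)$ whenever $|S|\le n-3$.*

*If $n=3$, then $M(k)$ is the unique most powerful monotone criterion in $\mathcal C(\gamma)$ against $\mu=\theta w$ without either condition.*

The proof in SM D constructs a Lagrange multiplier for each of the $2^n-1$ constraints by Möbius inversion.

Condition (a) holds for all large $\theta$ if $k$ is strictly supermodular. Condition (b) does not involve $\theta$, so it makes $M(k)$ *uniformly* most powerful against a common effect. For every $n$, the levels covered by (b) contain a non-empty open subset of $\mathbb R^{2^n-1}$, see SM D.4. To apply the theorem to prescribed levels, one solves (5) for $k(S)$ in order of increasing $|S|$ and then checks the conditions. Not every choice of levels passes this check.

Now take $w_i=1$ and $k(S)=t_1+\dots+t_{|S|}$. In terms of the ordered values $z_{(1)}\le\dots\le z_{(n)}$, the rule becomes
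$$
M(t)=\{z_{(1)}+\dots+z_{(j)}\ge t_1+\dots+t_j\text{ for }j=1,\dots,n\}. \tag{6}
$$
Each inequality is a Stouffer partial conjunction test (Benjamini and Heller, 2008). Supermodularity means $t_1\le\dots\le t_n$, and condition (b) reads
$$
t_{r+1}-t_r\ge(n-r-1)(t_n-t_{r+1}),\qquad r=1,\dots,n-2. \tag{7}
$$
Equal thresholds give the $n$-trials rule. If $t_2=\dots=t_n$, then (6) is a test based on $\sum_i\min(z_i,t_n)$. This is a censored likelihood ratio test, and its optimality goes back in essence to Huber (1965). That family has two free parameters, whereas Theorem 3 has one for each null hypothesis.

### 4.3 Admissible success regions

Among symmetric convex criteria, the nested form is also necessary.

**Theorem 4.** *Let $R\subset\mathbb R^n$ be symmetric convex.*

(a) *If $R$ is not of the form (6), there is a success region with larger power at every $\mu>0$, none of whose $2^n-1$ conditional T1E bounds exceeds that of $R$.*

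(b) *If $R$ is admissible, then $R=M(t)$ for some $t_1\le\dots\le t_n$.*

(c) *Conversely, $M(t)$ with $t_1\le\dots\le t_n$ is admissible if $n\le3$, or if $t_1<\dots<t_{n-1}$, or if (7) holds.*

The proof is in SM E. For two and three studies this characterizes the admissible symmetric convex criteria exactly. For more studies it does so up to ties among the thresholds. Part (a) applies to all the methods in Section 2.2. The improvement is obtained by applying Theorem 2 to two of the studies, conditionally on the others.

## 5 Application

We illustrate Theorem 2 at the usual overall level $\alpha^2=0.025^2$. With $\bar\Phi=1-\Phi$, the success probability of (3) is
$$
\bar\Phi(b-a-\mu_1)\,\bar\Phi(a-\mu_2)+\int_a^{b-a}\Phi'(x-\mu_1)\,\bar\Phi(b-x-\mu_2)\,dx .
$$
Table 1 gives approximate values from Simpson's rule for two studies that each have 90% power at level 0.025. The last column is taken from Held (2024, Table 1), where $c$ serves as a tuning parameter and power is rounded to whole percentages.

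| Partial bound | $a$ | $b$ | Power of (3) | Criterion with the same bounds | Its power |
|---|---|---|---|---|---|
| 0.025 | 1.96 | 3.92 | 81.0 | Two-trials rule | 81 |
| 0.035 | 1.81 | 4.31 | 84.5 | Edgington | 84 |
| 0.050 | 1.64 | 4.42 | 87.0 | Sceptical, $c=0.43$ | 86 |
| 0.065 | 1.51 | 4.47 | 88.4 | Sceptical, $c=1$ | 87 |

*Table 1: Project power (%) at overall T1E rate $0.025^2$.*

The gains in power are modest, and Edgington's method is close to optimal in this setting. By Theorem 1(c), no criterion in $\mathcal C(\gamma)$ can do better than (3) here. The gain can also be spent on error control. With a partial bound of 0.05, rule (3) has about the power that the sceptical $p$-value reaches with a bound of 0.065.

## 6 Discussion

The criteria in Section 2.2 use one smooth statistic for two purposes, to accumulate evidence and to ensure that each study contributes. Our results show that this wastes power. An admissible symmetric convex criterion has to test each subset of studies separately, with a linear statistic.

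The comparison keeps the T1E *bounds* fixed. By Theorem 2, rule (3) also has a larger success probability than (1) at $\mu=(\mu_1,0)$ with $\mu_1>0$, although it never exceeds the common bound. By continuity, no uniformly more powerful criterion could lower this probability. We have not considered other aims, such as penalizing a small relative effect size.

The optimality statements assume fixed sample sizes and do not cover replications designed from the original result. For $n\ge3$, the improvements in Theorem 4 are not shown to be monotone. Two further questions remain open: the most powerful criterion at levels not covered by Theorem 3, and the admissibility of (6) for the remaining patterns of ties when $n\ge4$.

# Supporting Material

## A Lagrange multipliers

The following lemma is weak duality for a linear programme. For $n=2$ the programme is related to capacity-constrained transport (Korman and McCann, 2015).

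**Lemma A.** *Let $R\in\mathcal C(\gamma)$ and let $f>0$ be $\Pr_0$-integrable. For each $T\subsetneq N$ let $m_T(z_T)\ge0$ be integrable, and suppose that $\mathrm E_0(1_R\mid z_T)=\gamma_{N\setminus T}$ wherever $m_T>0$. Put $\Lambda=\sum_{T\subsetneq N} m_T$. If $f\ge\Lambda$ on $R$ and $f<\Lambda$ almost everywhere outside $R$, then $1_R$ is the unique maximizer of $\mathrm E_0(f\varphi)$ over $\mathcal C(\gamma)$.*

*Proof.* For $\varphi\in\mathcal C(\gamma)$,
$$
\mathrm E_0[f(1_R-\varphi)]=\mathrm E_0[(f-\Lambda)(1_R-\varphi)]+\sum_{T\subsetneq N}\mathrm E_0\big[m_T\{\gamma_{N\setminus T}-\mathrm E_0(\varphi\mid z_T)\}\big].
$$
Every term on the right is non-negative. If the left side is zero, then $\varphi=0$ outside $R$. So $\varphi\le1_R$, and $f>0$ forces $\varphi=1_R$. $\square$

For a particular competitor $\varphi$, the inequality $f<\Lambda$ is needed only at points outside $R$ where $\varphi>0$.

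## B The complete class for two studies

### B.1 Bayes criteria and Theorem 1(c)

Let $f$ be a finite positive combination of functions $e^{\mu\cdot z}$ with $\mu>0$. Then $f$ is convex and strictly increasing in each coordinate, and $\partial^2f/\partial z_1\partial z_2\ge0$. Its level sets are null sets. Since $\alpha^2\le\gamma_1\gamma_2$, there is a $\lambda\ge f(a_1,a_2)$ for which
$$
R^f=Q\cap\{f>\lambda\}
$$
has null probability $\alpha^2$. Thus $R^f\in\mathcal A$. We apply Lemma A with
$$
m_\emptyset=\lambda,\qquad m_1=\{f(z_1,a_2)-\lambda\}_+,\qquad m_2=\{f(a_1,z_2)-\lambda\}_+ .
$$
If $m_1>0$, then $z_1>a_1$ and the section of $R^f$ at $z_1$ is $(a_2,\infty)$, which has null probability $\gamma_2$. The same argument applies to $m_2$.

On $R^f$ we have $f\ge\Lambda$. If at most one of $m_1,m_2$ is positive, this follows from $f>\lambda$ and monotonicity. If both are positive, the sign of the mixed derivative gives
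$$
f-\Lambda=f(z_1,z_2)-f(z_1,a_2)-f(a_1,z_2)+\lambda\ \ge\ \lambda-f(a_1,a_2)\ge0 .
$$
Almost every point outside $R^f$ satisfies $f<\lambda$, $z_2<a_2$ or $z_1<a_1$. At such a point
$$
f<\max\{\lambda,f(z_1,a_2),f(a_1,z_2)\}\le\Lambda .
$$
Hence $R^f$ is the unique maximizer of $\mathrm E_0(f\varphi)$ over $\mathcal C(\gamma)$. As $\mathrm E_\mu\varphi=e^{-|\mu|^2/2}\,\mathrm E_0(e^{\mu\cdot z}\varphi)$, the choice $f=e^{\theta w\cdot z}$ proves (c).

### B.2 Proof of Theorem 1(a)

Let $\mu^1,\mu^2,\dots$ be dense in $(0,\infty)^2$. The conditional constraints can be written as $\mathrm E_0[u(z_T)\varphi]\le\gamma_{N\setminus T}\mathrm E_0u$ for all integrable $u\ge0$. So $\mathcal C(\gamma)$ is convex and weak\* compact. The set $\Pi_r\subset\mathbb R^r$ of its power vectors at $\mu^1,\dots,\mu^r$ is therefore convex and compact.

Among the points of $\Pi_r$ that are at least as large as the power vector of $\varphi$, choose one with maximal coordinate sum. The open orthant above this point does not meet $\Pi_r$. By separation, the point maximizes over $\Pi_r$ a non-zero linear function with non-negative coefficients. By B.1 it is the power vector of some $Q\setminus C_r\in\mathcal A$.

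The closed convex decreasing sets other than $\emptyset$ and $\mathbb R^2$ are exactly the sets $\{z_1+z_2\le\kappa(z_1-z_2)\}$ with $\kappa$ concave and 1-Lipschitz. Let $\kappa_r$ correspond to $C_r$. The values $\kappa_r(a_1-a_2)$ are at least $a_1+a_2$. They are also bounded above, since otherwise $\Pr_0(Q\setminus C_r)$ would tend to zero along a subsequence.

By the Arzelà–Ascoli theorem, a subsequence of $(\kappa_r)$ converges locally uniformly. The limit defines a closed convex decreasing set $C$ containing $(a_1,a_2)$, and the indicators of $Q\setminus C_r$ converge almost everywhere to that of $R=Q\setminus C$. Hence $R\in\mathcal A$, and $R$ is at least as powerful as $\varphi$ at every $\mu^i$. Continuity extends this to all $\mu\ge0$.

### B.3 Proof of Theorem 1(b)

Let $R=Q\setminus C$, $\psi=\varphi-1_R$ and $F(\mu)=\mathrm E_0(\psi e^{\mu\cdot z})$. By assumption and continuity, $F(\mu)\ge0$ for all $\mu\ge0$. Put
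$$
\xi_1=\sup\{u:(u,a_2)\in C\},\qquad \xi_2=\sup\{u:(a_1,u)\in C\},
$$
so that $a_i\le\xi_i\le\infty$.

We first show that $\psi=0$ on $\{z_1>\xi_1\}$, and may assume $\xi_1<\infty$. For $z_1>\xi_1$ the section of $R$ is $(a_2,\infty)$. The partial T1E constraint at $\mu=(s,0)$, $s>0$, therefore gives
$$
F(s,0)\le \mathrm E_0\big[\{\gamma_2-\mathrm E_0(1_R\mid z_1)\}e^{sz_1}\big]\le e^{s\xi_1}.
$$
Consequently
$$
-e^{s\xi_1}\le e^{-a_2}F(s,1)-F(s,0)=\mathrm E_0\big[\psi\,(e^{z_2-a_2}-1)\,e^{sz_1}\big].
$$
On $\{z_1>\xi_1\}$ the factors $\psi$ and $e^{z_2-a_2}-1$ have opposite signs. The rest of the plane contributes at most $Ke^{s\xi_1}$, where $K=\mathrm E_0|e^{z_2-a_2}-1|$. Thus
$$
\mathrm E_0\big[|\psi|\,|e^{z_2-a_2}-1|\,e^{s(z_1-\xi_1)}1\{z_1>\xi_1\}\big]\le K+1 .
$$
Letting $s\to\infty$ proves the claim. In the same way, $\psi=0$ on $\{z_2>\xi_2\}$.

A point $z\le(\xi_1,\xi_2)$ outside $Q$ lies below $(z_1,a_2)\in C$ or below $(a_1,z_2)\in C$, so it belongs to $C$. On $\{z\le(\xi_1,\xi_2)\}$ the region $R$ thus agrees with the complement of $C$. It follows that $\psi\le0$ outside $C$ and $\psi\ge0$ on $C$.

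We finish with the argument of Stein (1956). The complement of $C$ is a countable union of open half-planes $H=\{\nu\cdot z>\tau\}$, where $\nu\ge0$ because $C$ is decreasing. For each of them,
$$
0\le e^{-s\tau}F(s\nu)\le1-\mathrm E_0\big[|\psi|\,e^{s(\nu\cdot z-\tau)}1_H\big].
$$
Letting $s\to\infty$ gives $\psi=0$ on $H$. So $\psi\ge0$ almost everywhere. The overall constraint says that $\mathrm E_0\psi\le0$, and hence $\psi=0$. $\square$

## C Uniform improvement of symmetric convex criteria

We prove Theorem 2. Since $R\subseteq[a,\infty)^2$ and $\Pr_0(R)>0$, the constant $b$ exists and is unique. The projections of $R$ and $R^*$ on either axis are half-lines with endpoint $a$, so their bounds agree.

Take $u\in R\setminus R^*$ and $v\in R^*\setminus R$, and order the coordinates so that $u_1\le u_2$ and $v_1\le v_2$. Then
$$
u_1+u_2<b\le v_1+v_2 .
$$
Suppose that $v_1\ge u_1$. If $v_2\ge u_2$, then $v\ge u$. Otherwise $v\ge(u_1+u_2-v_2,\,v_2)$, which lies on the segment from $(u_1,u_2)$ to $(u_2,u_1)$ and so belongs to $R$. In both cases $v\in R$, a contradiction. Hence $v_1<u_1$, and therefore $v_2>u_2$.

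So $v$ has a larger sum and a larger absolute difference of coordinates than $u$. For $\mu\ge0$, $\mu\ne0$, this gives $f(v)>f(u)$, where
$$
f(z)=\exp\{(\mu_1+\mu_2)(z_1+z_2)/2\}\,\cosh\{(\mu_1-\mu_2)(z_1-z_2)/2\}.
$$
Every symmetric set $B$ satisfies $\Pr_\mu(B)=e^{-|\mu|^2/2}\,\mathrm E_0(f1_B)$. The sets $R\setminus R^*$ and $R^*\setminus R$ are symmetric and have equal null probability. This probability is positive if $R\ne R^*$, because both regions are closed and convex with non-empty interior. The strict inequality follows. $\square$

## D Optimality of nested meta-analysis

### D.1 The multipliers

The Möbius coefficient of a set function $G$ at $T$ is $\sum_{B\subseteq T}(-1)^{|T\setminus B|}G(B)$. Conversely, $G(T)$ is the sum of the coefficients at all subsets of $T$. We use a standard property of supermodular functions (compare Topkis, 1978).

**Lemma D.** *Let $h$ be supermodular on the subsets of $T$, and let $g(B)=\max_{C\subseteq B}h(C)$. Then $g$ is non-decreasing and supermodular. If some maximizer of $h$ omits $j\in T$, then $g(B)=g(B\setminus j)$ for all $B\subseteq T$. In that case every function of $g$ has Möbius coefficient zero at $T$.*

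*Proof.* Monotonicity is clear. If $C$ and $C'$ attain $g(B)$ and $g(B')$, then
$$
g(B)+g(B')\le h(C\cup C')+h(C\cap C')\le g(B\cup B')+g(B\cap B').
$$
If $C_0$ maximizes $h$ and omits $j$, then
$$
h(C\cap C_0)\ge h(C)+h(C_0)-h(C\cup C_0)\ge h(C),
$$
and $C\cap C_0\subseteq B\setminus j$. Finally, the terms of the Möbius coefficient cancel in pairs $B$, $B\cup j$. $\square$

For fixed $z$ define
$$
h(B)=x(B)+k(N\setminus B),\qquad g(B)=\max_{C\subseteq B}h(C).
$$
The function $h$ is supermodular. Let $m_T$ be the Möbius coefficient of $e^{\theta g}$ at $T$. It is integrable and depends on $z_T$ only. Put $f=e^{\theta x(N)}$ and
$$
\Lambda=\sum_{T\subsetneq N}m_T=e^{\theta g(N)}-m_N .
$$

A point belongs to $M(k)$ exactly when $N$ maximizes $h$. On $M(k)$ we thus have $f-\Lambda=m_N$. Outside $M(k)$, Lemma D gives $m_N=0$, so $\Lambda=e^{\theta g(N)}>f$.

Next suppose that $m_T\ne0$ for some $T\subsetneq N$, and let $S=N\setminus T$. By Lemma D, $T$ maximizes $h$ among its subsets. Hence $x(B)\ge k(S\cup B)-k(S)$ for all $B\subseteq T$. If $z_S$ lies in the event in (5), then for $A\subseteq S$ and $B\subseteq T$,
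$$
x(A\cup B)\ge k(A)+k(S\cup B)-k(S)\ge k(A\cup B).
$$
The section of $M(k)$ at $z_T$ is therefore exactly that event, and has null probability $\gamma_S$.

By Lemma A, it remains to prove that $m_T\ge0$ for every $T\subseteq N$.

### D.2 Non-negativity

For $|T|\le1$ this is clear. For $T=\{i,j\}$ write $G=e^{\theta g}$. Supermodularity of $g$ gives $G(T)G(\emptyset)\ge G(i)G(j)$, and so
$$
m_T\ge\{G(i)-G(\emptyset)\}\{G(j)-G(\emptyset)\}/G(\emptyset)\ge0 .
$$

Now let $|T|\ge3$ and $S=N\setminus T$. For distinct $i,j\in T$ write
$$
\Delta_{ij}h(T)=h(T)-h(T\setminus i)-h(T\setminus j)+h(T\setminus\{i,j\}).
$$
This equals $\partial_jk(S\cup i)-\partial_jk(S)$, which is at least $\delta(S)$. Define $h^0(T)=h(T)-\delta(S)$, and $h^0=h$ on the proper subsets of $T$. All second differences of $h^0$ are non-negative, so $h^0$ is supermodular. The function $g^0(B)=\max_{C\subseteq B}h^0(C)$ agrees with $g$ on proper subsets of $T$, and $g^0(T)\le g(T)$.

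Suppose first that $h^0$ has a maximizer other than $T$. By Lemma D, for any increasing function $\Gamma$, the Möbius coefficient of $\Gamma\circ g$ at $T$ equals $\Gamma(g(T))-\Gamma(g^0(T))\ge0$. In the two inductions below we may therefore assume that $T$ maximizes $h^0$. Then
$$
g(T)=g^0(T)+\delta(S). \tag{8}
$$

*Condition (a).* We use induction on $|T|$. Every proper subset of $T$ is contained in some $T\setminus i$, so
$$
\sum_{B\subsetneq T}m_B\le\sum_{i\in T}e^{\theta g(T\setminus i)}\le|T|\,e^{\theta g^0(T)}\le e^{\theta g(T)} .
$$
The last step uses (8) and (a). Hence $m_T\ge0$.

*Condition (b).* Let $\ell_B$ be the Möbius coefficients of $g$ itself. We show by induction that $\ell_T\ge0$ for $T\ne\emptyset$. For $|T|\le2$ this follows from Lemma D. For $|T|\ge3$, fix distinct $i,j\in T$. By (8), supermodularity of $g^0$ and the induction hypothesis,
$$
\delta(S)\le\Delta_{ij}g(T)=\ell_T+\sum_{\{i,j\}\subseteq B\subsetneq T}\ell_B\le\ell_T+\sum_{l\in T\setminus\{i,j\}}\Delta_{ij}g(T\setminus l). \tag{9}
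$$
Let $U=T\setminus l$, and let $C$ attain $g(U)$. If $j\notin C$, then $\Delta_{ij}g(U)=0$ by Lemma D. Otherwise let $C'$ attain $g(U\setminus\{i,j\})$. Supermodularity of $h$ gives
$$
g(U)-g(U\setminus j)\le h(C)-h(C\setminus j)\le h(U)-h(U\setminus j)=x_j-\partial_jk(S\cup l),
$$
$$
g(U\setminus i)-g(U\setminus\{i,j\})\ge h(C'\cup j)-h(C')\ge h(j)-h(\emptyset)=x_j-\partial_jk(N\setminus j).
$$
In both cases $\Delta_{ij}g(U)\le\rho(S)$. Now (9) and (b) yield $\ell_T\ge\delta(S)-(|T|-2)\rho(S)\ge0$.

Finally,
$$
e^{\theta g(B)}=e^{\theta\ell_\emptyset}\prod_{\emptyset\ne C\subseteq N}\big[1+(e^{\theta\ell_C}-1)\,1\{C\subseteq B\}\big].
$$
Expanding the product gives a non-negative combination of the functions $B\mapsto1\{T\subseteq B\}$. Its coefficients are the $m_T$, which are therefore non-negative for every $\theta>0$.

### D.3 Three studies

Let $n=3$. A monotone competitor projects on each axis to a half-line of null probability at most $\gamma_{\{i\}}$. It is therefore contained in $\{x_i\ge k(i)\text{ for all }i\}$.

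We use only the multipliers with $|T|\le1$. With $u_i=e^{\theta\{g(i)-g(\emptyset)\}}\ge1$, their sum satisfies
$$
\Lambda'=e^{\theta g(\emptyset)}\Big\{1+\sum_i(u_i-1)\Big\}\le e^{\theta g(\emptyset)}u_1u_2u_3\le e^{\theta g(N)},
$$
by supermodularity of $g$. So $\Lambda'\le f$ on $M(k)$.

A point of the competitor outside $M(k)$ violates a constraint with $|S|\ge2$. For $T=N\setminus S$ we then have $|T|\le1$ and $f<e^{\theta h(T)}\le\Lambda'$. Lemma A and the remark after it complete the proof of Theorem 3. $\square$

### D.4 The set of levels

Consider the thresholds for which all $\delta(S)$ are positive and (b) holds strictly. They form an open subset of $\mathbb R^{2^n-1}$. It is non-empty, as one sees by choosing $t_n>t_{n-1}>\dots>t_1$ successively in (7).

The map $k\mapsto\gamma$ in (5) is continuous. It is also injective on supermodular thresholds. To see this, let $S$ be a minimal set on which $k$ and $k'$ differ, say $k(S)<k'(S)$. For supermodular $k$ there is a point with $x(S)=k(S)$ and $x(A)\ge k(A)$ for all $A\subseteq S$ (Shapley, 1971). The two full-dimensional polyhedra in (5) are thus strictly nested, and $\gamma_S>\gamma'_S$. By invariance of domain, the image of the open set above is open.

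## E Symmetric convex criteria for several studies

### E.1 Proof of Theorem 4(a)

For $n=2$ this is Theorem 2, so let $n\ge3$ and $y=(z_3,\dots,z_n)$. Every non-empty section of $R$ at $y$ is a symmetric convex subset of the plane. Replace it by the region (3) from Theorem 2, with constants $a(y)$ and $b(y)$. These constants are measurable in $y$. Call the resulting region $R'$.

If $S\supseteq\{1,2\}$, the conditional T1E rates of $R$ and $R'$ for $S$ agree by Fubini's theorem. Otherwise we may assume $2\notin S$. Almost every $z\in R'$ has $z_1>a(y)$, so it can be moved into $R$ by changing $z_2$ alone. Hence $z_S\in R_S$, and the conditional bound of $R'$ is at most $\Pr_0(R_S)$.

By Theorem 2, $R'$ has larger power than $R$ at every $\mu>0$, unless almost every non-empty section of $R$ already has the form (3). We show that $R$ has the form (6) in that case.

Let $Y$ be the interior of the projection of $R$ on $y$. On $Y$, the infima $\tilde a(y)$ of $z_1$ and $\tilde b(y)$ of $z_1+z_2$ over the section are finite convex functions. The set
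$$
\{y\in Y,\ \min(z_1,z_2)\ge\tilde a(y),\ z_1+z_2\ge\tilde b(y)\}
$$
is convex, has non-empty interior, and differs from the closed set $R$ by a null set. It is therefore contained in $R$. So every section over $Y$ has the form (3).

Let $z$ be a boundary point of $R$ with a unique supporting hyperplane, and let $\nu\ge0$ be the inner normal. If $\nu\cdot v>0$, then $z+\varepsilon v$ is an interior point of $R$ for small $\varepsilon>0$. Suppose that $\nu_1,\nu_2>0$. Then $y\in Y$, and $(\nu_1,\nu_2)$ is the unique inner normal direction of the section at $(z_1,z_2)$. The edges of (3) have normals $(1,0)$, $(0,1)$ and $(1,1)$, so $\nu_1=\nu_2$. By symmetry, all non-zero coordinates of $\nu$ are equal.

A closed convex set with non-empty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Hence
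$$
R=\{z(S)\ge k_{|S|}\text{ for all }S\},\qquad k_j=\inf_{z\in R}\{z_{(1)}+\dots+z_{(j)}\}. \tag{10}
$$
The $k_j$ are finite because $R$ is bounded below. This is (6) with $t_j=k_j-k_{j-1}$ and $k_0=0$.

### E.2 Proof of Theorem 4(b)

By (a), an admissible $R$ has the form (6), and hence the representation (10). Suppose that $t_{j+1}<t_j$ for some $j$. We construct a dominating criterion.

The mean of the $i$ smallest coordinates is non-decreasing in $i$, and so is $k_i/i$. Thus $t_{j+1}\ge k_j/j$, and therefore $t_j>k_j/j$. This implies $j\ge2$ and $t_j>k_{j-1}/(j-1)$. For small $\beta>0$, define $\zeta$ by
$$
\zeta_1=\dots=\zeta_{j-1}=\frac{k_{j-1}}{j-1}+\beta,\qquad \zeta_j=\zeta_{j+1}=t_j-(j-1)\beta,
$$
and take the remaining coordinates large. Then $\zeta_{j-1}<\zeta_j$. The $j$ smallest coordinates sum to $k_j$. For $i\ne j$, the sum of the $i$ smallest exceeds $k_i$; for $i=j+1$ this uses $t_{j+1}<t_j$. The only constraints active at $\zeta$ are therefore those for
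$$
A=\{1,\dots,j\}\qquad\text{and}\qquad A'=\{1,\dots,j-1,j+1\}.
$$
All distances below are in the maximum norm. Choose $\sigma>0$ such that the other constraints hold within distance $3\sigma$ of $\zeta$. Let $W$ be the cube of radius $\sigma/(2n)$ around $\zeta$.

*Claim.* Let $T$ contain $j$ or $j+1$, but not all of $A\cup A'$, and let $S=N\setminus T$. Then $\mathrm E_0(1_R\mid z_T)$ is bounded away from $\gamma_S=\Pr_0(R_S)$ for $z_T\in W_T$.

By symmetry assume $j\in T$. Let $e_i$ denote the unit vectors. If there is an $l\in A\setminus T$, put $\zeta'=\zeta-\sigma e_l+2\sigma e_{j+1}$. Otherwise $A\subseteq T$ and $j+1\in S$, and we put $\zeta'=\zeta-\sigma e_{j+1}$. Let $z_T\in W_T$, and let $z_S$ be within $\sigma/(2n)$ of $\zeta'_S$.

- In the first case $z(A)<k_j$. Also $A\not\subseteq S$, and $z(A')>k_j$ if $A'\subseteq S$.
- In the second case $z(A')<k_j$. Neither $A$ nor $A'$ is contained in $S$, because $1\in T$.

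In both cases $z\notin R$ but $z_S\in R_S$. The section at $z_T$ thus misses a fixed cube inside $R_S$, which proves the claim.

Now put
$$
q^0=\zeta+\varepsilon(e_j+e_{j+1}),\qquad q^\pm=q^0\pm2\varepsilon(e_{j+1}-e_j).
$$
Let $K^0$ and $K^\pm$ be the cubes of radius $\varepsilon/(2n)$ around these points, with $\varepsilon>0$ so small that they lie in $W$. Then $K^0\subset R$, while $z(A)<k_j$ on $K^+$ and $z(A')<k_j$ on $K^-$. With $p_0$ the null density of $z$, the function
$$
\varphi=1_R+\tau\,(1_{K^+}+1_{K^-}-2\cdot1_{K^0})/p_0
$$
takes values in $[0,1]$ for small $\tau>0$. We check its conditional rate given $z_T$, for $T\subsetneq N$.

- If $T$ contains neither $j$ nor $j+1$, the three cubes have the same projection on $T$. Their contributions cancel and the rate is unchanged.
- If $T\supseteq A\cup A'$, the rate increases only at values $z_T$ where the section of $R$ is empty, and only by $O(\tau)$.
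- In the remaining cases the increase is $O(\tau)$ and is confined to $W_T$, where the claim leaves room for it.

So $\varphi\in\mathcal C(\gamma)$ for small $\tau$. Its gain in power is
$$
\mathrm E_\mu\varphi-\Pr\nolimits_\mu(R)=2\tau\big[\cosh\{2\varepsilon(\mu_{j+1}-\mu_j)\}-1\big]\,e^{-|\mu|^2/2}\int_{K^0}e^{\mu\cdot z}\,dz .
$$
This is non-negative, and positive when $\mu_j\ne\mu_{j+1}$. Hence $R$ is inadmissible, a contradiction.

### E.3 Proof of Theorem 4(c)

A criterion that is the unique most powerful one at some $\mu>0$ is admissible. Theorem 3 with large $\theta$ therefore covers $n=2$, the case $t_1<\dots<t_{n-1}$, and (7). Only $n=3$ with $t_1=t_2<t_3$ remains.

By D.1 and the first paragraph of D.2, it suffices to show that $m_N\ge0$ on $M(t)$ for one $\theta>0$. Put $u_i=e^{\theta(z_i-t_1)}$ and $D=e^{\theta(t_3-t_1)}$. Then $M(t)=\{u_i\ge1\text{ for all }i,\ u_1u_2u_3\ge D\}$, and on this set
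$$
e^{-3\theta t_1}m_N=u_1u_2u_3-\sum_{i<j}\max(D,u_iu_j)+\sum_i\max(D,u_i)-D .
$$
Consider this expression as a function of $u_1$. By Lemma D it vanishes at the smallest permitted value $\max\{1,D/(u_2u_3)\}$, where a constraint is active. It is concave from there up to $D$. Beyond $D$ it has slope $(u_2-1)(u_3-1)\ge0$. It is thus enough to check $u_1=D$.

Repeating this step for $u_2$ and $u_3$ leaves the point $(D,D,D)$. There the value is $D(D-1)(D-2)$, which is non-negative once $\theta(t_3-t_1)\ge\log2$. $\square$
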